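# Deterministic Control and Active Sensing under Reactive Sensor Attacks: When Randomization Can Be Removed, and Its Cost in Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender (P1) controls a finite stochastic system and queries its sensors, while an attacker (P2) tampers with the readings. Udupa et al. synthesize a randomized strategy that reaches a goal with probability one under jamming. We prove that whenever some randomized strategy does so, a deterministic finite-memory controller does too. This holds for reachability and Büchi objectives, provided that P2 moves after seeing P1's action and that his choice is delivered to P1. It covers jamming by an attacker with full or partial knowledge of the state, and undetected spoofing by a perfectly informed attacker. With $n$ states and a perfectly informed attacker, $n3^n$ memory states suffice, and some jamming games require $3^{n-o(n)}$. For attacks that affect only the sensors, we also determine exactly the ω-regular objectives for which randomization can always be removed. They are the deterministic Büchi languages for almost-sure winning, the deterministic co-Büchi languages for positive winning, and the safety languages for limit-sure winning.

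## I. Introduction

This paper studies controllers that come with a proof of correctness under sensor attacks. Our question is the following: if a defender can complete her task with probability one against every sensor attack, can she do so without random choices?

For motivation, consider a ground robot that relies on roadside sensors to cross a contested area. A randomized plan is correct only as long as the adversary cannot predict its coin flips. If he captures an identical robot and recovers the seed of its random number generator, the proof of correctness no longer applies. The guarantee of a deterministic controller holds even when its code and memory are known to him.

Udupa, Kulkarni, Han, Leslie, Kamhoua and Fu [1] model such interactions as games in which a perfectly informed attacker jams sensors. Their main theorem transfers a belief-based almost-sure winning (ASW) strategy from an augmented game to the original game. The strategy they synthesize is randomized.

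**Our Approach and Contributions.** We work with a class of finite games that contains those of [1]. The players move in turn, each sees the other's choice, and both may have private information about the state. P1 can then follow one hypothetical trajectory for each state she considers possible, and P2 cannot split such a trajectory by a hidden choice. Our controller steers these trajectories toward the goal one at a time. For games with $n$ states we obtain three results.

1. *Removal of randomization* (Theorem 1). For reachability and Büchi objectives, a randomized ASW strategy exists if and only if a deterministic finite-memory one does. Against a perfectly informed attacker, the controller has at most $n3^n$ memory states and is computed in time $4^n\,\mathrm{poly}(|G|)$.
2. *Its cost* (Theorem 2). Randomized strategies need at most $2^n$ memory states. Deterministic ones can need $3^{n-o(n)}$, already in the model of [1] with three sensors. In the general model with a partially informed attacker, their worst-case memory is $2^{2^{\Theta(n)}}$.
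3. *Its exact scope* (Theorem 3). For attacks that affect only the sensors, we characterize the ω-regular objectives for which randomization is unnecessary, under almost-sure, positive and limit-sure winning.

**Related Work.** Randomized ASW strategies are computed in [2] for one-sided partial observation and in [3] for two-sided partial observation. In those models randomization is necessary in general, even for reachability [2]. Chatterjee and Doyen [4] and Carayol, Löding and Serre [5] therefore treat the existence of deterministic strategies as a separate problem. They solve it for a perfectly informed opponent, and [5] also for a better informed one. Against a partially informed opponent, non-elementary memory can be necessary [4]. We show that the deterministic and randomized problems have the same answer under sensor attacks.

Without an opponent, randomization is unnecessary for all Borel objectives [6]. Theorem 3 shows how much of this survives once a jammer is present. For stationary policies and discounted rewards, the advantage of randomization under perturbed observations was noted in [7].

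Several of our tools are borrowed. The fixed point in Algorithm 1 is an adaptation of the one in [3]. The waiting set of our controller is a variant of the obligation sets of [4] and the breakpoint construction of [8]; a $3^n$ lower bound for the latter, in the setting of automata, is proved in [9]. Cycles of prime lengths are used for memory lower bounds in [10]. Our last example adapts two devices from probabilistic automata [11], [12]: indistinguishable modes with competing small probabilities, and repetition with summable errors.

## II. Preliminaries and Problem Formulation

We write $\mathcal D(X)$ for the distributions on a finite set $X$, and $\mathsf{Supp}$ for the support.

**Definition 1 (Game with reactive attacks).** A game is a tuple
$$G=\langle S,A,T,P,\eta,\mathsf{Att},\mathsf{Obs},\delta,s_0,F\rangle$$
in which all sets are finite and:

- $S$ is a set of $n$ states, $s_0\in S$ is initial, and $F\subseteq S$ is the goal set;
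- $A$ is the set of P1's joint control and sensing actions;
- $T$ is a set of outcomes, and $P:S\times A\to\mathcal D(T)$;
- $\eta:T\to Z$ gives P2's signal, and $\mathsf{Att}(z)\subseteq\mathcal B$ is the nonempty set of attacks available on signal $z$;
- $\mathsf{Obs}:T\times\mathcal B\to\mathcal O$ gives P1's reading, and $\delta:T\times\mathcal B\to S$ gives the next state.

Let $p$ denote the least positive probability in $P$.

**Game Play.** In state $s$, P1 chooses $a$, and an outcome $t$ is drawn from $P(s,a)$. P2 sees $a$ and $z=\eta(t)$ and chooses $\beta\in\mathsf{Att}(z)$. P1 receives the observation $(\beta,\mathsf{Obs}(t,\beta))$, and the state becomes $\delta(t,\beta)$. A *history* is a finite sequence of such rounds whose outcomes have positive probability. A player's *view* is the sequence of everything that player has chosen or seen.

**Information Structure.** P2 is *perfectly informed* if $\eta$ is injective. He can then reconstruct the whole history. The game is *sensor-only* if $\delta(t,\beta)$ does not depend on $\beta$. Three instances are of interest.

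- The *jamming games* of [1]. An outcome is a pair $(s',\sigma)$ of the new state and the queried sensors, and $\eta$ is the identity. An attack $\beta$ is a set of jammed sensors from a fixed family. The reading tells, for each sensor in $\sigma\setminus\beta$, whether it covers $s'$. The next state is $s'$.
- Jamming with partial knowledge of the state, obtained by taking a coarser $\eta$.
- Undetected spoofing by a perfectly informed attacker. Here $\beta$ is the vector of readings delivered to P1, $\mathsf{Att}$ lists the vectors P2 can produce at the true outcome, and $\mathsf{Obs}$ is constant. P1 is not told which readings are false.

**Strategies and Objectives.** A strategy maps views to distributions over available choices. It is *deterministic* if all these distributions are point masses. A *controller* is a deterministic strategy of P1 given by a finite memory set $M$, an initial memory, an action map $M\to A$, and an update map $M\times\mathcal B\times\mathcal O\to M$.

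Over a finite horizon, every strategy is a mixture of deterministic ones, since its choice at each view can be drawn in advance. Hence a lower bound on the probability of a finite-horizon event that holds for all deterministic strategies of a player holds for all strategies of that player. We refer to this as *averaging*.

The reachability objective asks for a visit to $F$, and the Büchi objective for infinitely many visits. A strategy $\pi$ of P1 is *ASW from* a nonempty set $B\subseteq S$ if the objective has probability one from every $s\in B$ against every strategy of P2. If no set is named, $B=\{s_0\}$. Making $F$ absorbing turns reachability into a Büchi objective without adding states, so Section III treats Büchi objectives.

**Problem 1.** Given a game in which P1 has an ASW strategy, determine whether she has an ASW controller, and how much memory it needs.

## III. Synthesizing Deterministic Attack-Aware Strategies

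A *belief* is a nonempty subset of $S$. After action $a$ and observation $(\beta,o)$, a belief $B$ becomes
$$\mathsf{Up}(B,a,\beta,o)=\{\delta(t,\beta): s\in B,\ t\in\mathsf{Supp}\,P(s,a),\ \beta\in\mathsf{Att}(\eta(t)),\ \mathsf{Obs}(t,\beta)=o\}.$$
By induction, updating $B$ along a view of P1 yields exactly the last states of the histories that start in $B$ and have this view. For a family $Y$ of beliefs, let
$$\mathsf{Allow}(B,Y)=\{a:\mathsf{Up}(B,a,\beta,o)\in Y\cup\{\emptyset\}\text{ for all }\beta,o\},$$
and let $Q(Y)=\{(s,B):s\in B\in Y\}$.

**Definition 2 (Rank).** Fix $Y$. For $X\subseteq Q(Y)$, $a\in A$, $z\in Z$ and $\beta\in\mathsf{Att}(z)$, let $\mathsf{Step}(X,a,z,\beta)\subseteq Q(Y)$ consist of the pairs
$$\big(\delta(t,\beta),\ \mathsf{Up}(B,a,\beta,\mathsf{Obs}(t,\beta))\big)$$
such that $(s,B)\in X$, $a\in\mathsf{Allow}(B,Y)$, $t\in\mathsf{Supp}\,P(s,a)$ and $\eta(t)=z$. A set *hits* if it contains a pair whose state is in $F$. Put $R_0=\emptyset$ and
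$$R_{k+1}=\{X:\exists(a,z)\ \forall\beta\in\mathsf{Att}(z),\ \mathsf{Step}(X,a,z,\beta)\text{ hits or belongs to }R_k\}.$$
The *rank* of $X$ is the least $k$ with $X\in R_k$, or $\infty$ if there is none. If the rank is finite, fix a pair $(\alpha(X),\kappa(X))\in A\times Z$ that witnesses it.

The families $R_k$ increase with $k$, and the empty set has infinite rank.

**Algorithm 1 (Winning beliefs).**

1. Let $Y$ be the family of all beliefs.
2. Compute the ranks for $Y$. Delete every $B$ that contains a state $s$ for which $\{(s,B)\}$ has infinite rank.
3. Repeat step 2 until nothing is deleted. Return $W=Y$.

We first show that no winning belief is deleted.

**Lemma 1.** If some strategy is ASW from $B_0$, then $B_0\in W$.

*Proof.* Let $\mathsf{Win}$ be the family of beliefs from which an ASW strategy exists, and let $\pi$ be ASW from $B_0$. Consider a view $v$ of P1 whose actions all have positive probability under $\pi$, and suppose that the update $B_v$ of $B_0$ along $v$ is nonempty. We claim that $B_v\in\mathsf{Win}$.

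Take $s'\in B_v$ and a strategy $\tau'$ of P2. Some history $h$ starts in $B_0$, has view $v$, and ends in $s'$. Let P2 copy the attacks of $h$ while his view agrees with $h$, and start $\tau'$ afresh after $|h|$ rounds. Then $h$ has positive probability. The Büchi objective does not depend on finite prefixes, so the continuation of $\pi$ after $v$ wins with probability one from $s'$ against $\tau'$. This proves the claim. Applying it to the one-round extensions of $v$ shows that $\pi$ uses at $v$ only actions in $\mathsf{Allow}(B_v,\mathsf{Win})$.

Now assume $\mathsf{Win}\subseteq Y$, as is the case initially, and suppose that $X_0=\{(s,B_0)\}$ has infinite rank for some $s\in B_0$. Starting from $s$, P2 maintains a set $X_i$ of infinite rank. On seeing $(a,z)$, he chooses $\beta$ so that $X_{i+1}=\mathsf{Step}(X_i,a,z,\beta)$ does not hit and has infinite rank. Such a $\beta$ exists by Definition 2.

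Since $\pi$ uses only allowed actions, the pair formed by the true state and P1's belief lies in $X_i$ for every $i$. So $F$ is never visited after time $0$, a contradiction. Hence step 2 preserves the inclusion $\mathsf{Win}\subseteq Y$. ∎

From now on, ranks refer to $Y=W$, and $K$ is the largest finite rank.

**Lemma 2.** Let $(s,B)\in Q(W)$, and let $\tau$ be a deterministic strategy of P2. Put $X_0=\{(s,B)\}$ and
$$a_i=\alpha(X_i),\quad z_i=\kappa(X_i),\quad \beta_i=\tau(a_0z_0\beta_0\cdots a_iz_i),\quad X_{i+1}=\mathsf{Step}(X_i,a_i,z_i,\beta_i),$$
up to the first $k\ge1$ for which $X_k$ hits. Then $k\le K$. Moreover, some history of $k$ rounds leads from $s$ to $F$ with actions $a_i$, signals $z_i$ and attacks $\beta_i$. Its states $x_i$ and its beliefs $B_i$, updated from $B$, satisfy $(x_i,B_i)\in X_i$ and $a_i\in\mathsf{Allow}(B_i,W)$ for all $i<k$.

*Proof.* The rank of $X_0$ is finite because Algorithm 1 has stopped. The rank decreases strictly until a set hits, so $k\le K$. Choose $(x_k,B_k)\in X_k$ with $x_k\in F$. By the definition of $\mathsf{Step}$, each $(x_{i+1},B_{i+1})\in X_{i+1}$ arises from a pair $(x_i,B_i)\in X_i$ at which $a_i$ is allowed, through an outcome with signal $z_i$. Tracing back to $X_0$ gives the history. ∎

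The sets $X_i$ depend only on $X_0$ and on the attacks. P1 can therefore compute them without knowing the true state or P2's true signals. She does not know for which state $s$ she should do so, and the controller tries all candidates in turn.

**Definition 3 (Controller).** Order $S$, and fix a *default outcome* $t(s,a)\in\mathsf{Supp}\,P(s,a)$ for each $(s,a)$. A set $X$ is *live at* $B$ if it has finite rank, contains a pair with belief $B$, and satisfies $\alpha(X)\in\mathsf{Allow}(B,W)$. A memory state is a triple $(B,X,D)$, where $B\in W$, $X$ is live at $B$, and $D\subseteq B$ is the *waiting set*.

The procedure $\mathsf{Start}(B,D)$ first replaces $D$ by $B$ if $D$ is empty. It then selects the least $s\in D$ and returns $(B,\{(s,B)\},D\setminus\{s\})$. For an initial belief $B_0\in W$, the initial memory is $\mathsf{Start}(B_0,\emptyset)$.

In memory $(B,X,D)$ the controller plays $a=\alpha(X)$. On observing $(\beta,o)$, it computes
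$$\begin{aligned}
B'&=\mathsf{Up}(B,a,\beta,o),\\
X'&=\mathsf{Step}(X,a,\kappa(X),\beta)\quad(X'=\emptyset\text{ if }\beta\notin\mathsf{Att}(\kappa(X))),\\
D'&=\{\delta(t,\beta): s\in D,\ t=t(s,a),\ \beta\in\mathsf{Att}(\eta(t)),\ \mathsf{Obs}(t,\beta)=o\}.
\end{aligned}$$
If $X'$ does not hit and is live at $B'$, the new memory is $(B',X',D')$. Otherwise it is $\mathsf{Start}(B',D')$. Observations with $B'=\emptyset$ never occur in a play and leave the memory unchanged.

The controller is well defined. We have $D'\subseteq B'$, and $B'\in W$ because $a$ is allowed. A singleton $\{(s,B)\}\subseteq Q(W)$ is live at $B$: its rank is finite, and an action that is not allowed would lead to the empty set, which neither hits nor has finite rank.

**Theorem 1.** Let $G$ be a game as in Definition 1 with a reachability or Büchi objective, and let $B_0$ be a belief. The following are equivalent:

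(a) some randomized strategy, with arbitrary memory, is ASW from $B_0$;

(b) $B_0\in W$;

(c) some deterministic finite-memory controller is ASW from $B_0$.

In (c), $n3^n$ memory states suffice if P2 is perfectly informed, and $3^n2^{n2^{n-1}}$ suffice in general.

*Proof.* The implication (c)⇒(a) is trivial, and (a)⇒(b) is Lemma 1. Assume (b) and use the controller of Definition 3. The true state always lies in the component $B$ of its memory.

Call the rounds between consecutive calls of $\mathsf{Start}$ a *trial*. Call the rounds between consecutive calls with empty second argument an *epoch*. A trial has at most $K$ rounds, because the rank of $X$ decreases. Each element of $D$ contributes at most one element to $D'$, and each call removes one element. So an epoch has at most $n$ trials.

We claim that, given any history up to the start of an epoch, some round of that epoch ends in $F$ with probability at least $p^{nK}$. By averaging, we may assume that P2 continues deterministically. It then suffices to exhibit one sequence of at most $nK$ possible outcomes that leads to $F$ within the epoch.

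At the start of the epoch, the true state is either selected or put in the waiting set. While the true state $s$ is waiting, prescribe the outcome $t(s,a)$, where $a$ is the current action. Whichever attack P2 chooses, the next true state lies in $D'$. In particular $D'\neq\emptyset$, so the epoch continues. A call of $\mathsf{Start}$ either selects the true state or keeps it waiting. Thus, after at most $n-1$ trials, a trial begins with $X=\{(s,B)\}$, where $s$ is the true state and $B$ is the current belief.

Apply Lemma 2 to this pair and to P2's continuation strategy, and prescribe the outcomes of the resulting history. We show by induction that after $i<k$ rounds of this trial, the state is $x_i$ and the memory has the form $(B_i,X_i,\cdot)$. In that situation the controller plays $a_i$, and P2 sees $z_i$ and answers $\beta_i$. The state becomes $x_{i+1}$, and the controller computes $B_{i+1}$ and $X_{i+1}$. If $i+1<k$, then $X_{i+1}$ does not hit and is live at $B_{i+1}$ by Lemma 2, so the trial continues. Round $k$ ends in $F$, which proves the claim.

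There are infinitely many epochs. By the claim, for every $j$, the probability of avoiding $F$ in all epochs after the $j$-th is zero. Hence $F$ is visited infinitely often with probability one.

For the memory bounds, there are at most $3^n$ pairs $D\subseteq B$, and $|Q(W)|\le n2^{n-1}$. If $\eta$ is injective, $\mathsf{Step}$ maps a singleton to a set with at most one element. Only sets $X=\{(x,B)\}$ with $x\in B$ then occur, and the number of memory states is at most $\sum_B|B|2^{|B|}=2n3^{n-1}\le n3^n$. ∎

**Remark 1.** Lemma 2 also recovers the randomized guarantee of [1], [3]. If P1 plays uniformly in $\mathsf{Allow}(B,W)$, then after any history she visits $F$ within $K$ rounds with probability at least $(p/|A|)^K$. This strategy is ASW and has at most $2^n$ memory states.

**Complexity analysis.** Algorithm 1 makes at most $2^n$ passes. Each pass is an attractor computation, which is linear in the size of the graph of $\mathsf{Step}$. For a perfectly informed attacker only singletons are needed, so $W$ and the controller are computed in time $4^n\,\mathrm{poly}(|G|)$. In general the computation is doubly exponential in $n$, as in [3].

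## IV. Illustrative Examples

Three examples show where Theorem 1 cannot be improved. Unless stated otherwise, $\top$ and $\bot$ are absorbing and the objective is to reach $\top$. A transition to a set of states is uniform on that set.

### A. The memory cost of determinism

**Theorem 2.** For infinitely many $n$, there are $n$-state reachability games in which P1 has an ASW strategy and the following bounds hold.

(a) In a jamming game with six actions and three sensors, every ASW controller has at least $3^{n-O(\log^3n)}$ memory states.

(b) In a game with constant signal $\eta$, every ASW controller has at least $2^{2^\ell-\ell}$ memory states, where $n=4\ell+4$. This game is not sensor-only, and its alphabets have size $2^{O(\ell)}$.

*Proof of (a).* Let $N=3r$. Let $\rho_0,\rho_1,\rho_2$ be the identity, the transposition $(1\,2)$ and the cycle $(1\,2\cdots N)$. An adjacent transposition is a product of $N+1$ of these generators. So every permutation is a product of exactly $h$ generators, for any $h\ge N^3$. Take the first $\lceil3\log_2N\rceil+1$ primes. Their product $m$ exceeds $N^3$, and their sum is $O(\log^3N)$.

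The states are $s_0,\top,\bot$, the *cells* $1,\dots,N$, three *guards* $g_0,g_1,g_2$, and the *clock states* $(q,e)$, for each chosen prime $q$ and each $e\in\mathbb Z_q$. Thus $n=N+O(\log^3N)$. The actions are $\mathsf{force}_0,\mathsf{force}_1,\mathsf{force}_2,\mathsf{move}_1,\mathsf{move}_2$ and $\mathsf{serve}$.

- From $s_0$, every action leads to the set consisting of the cells $1,\dots,2r$, the guards, and the states $(q,0)$.
- From cell $i$, the actions $\mathsf{force}_j$ and $\mathsf{move}_j$ lead to $\rho_j(i)$. The action $\mathsf{serve}$ leads to $\{1,\top\}$ if $i=1$, to $i$ if $2\le i\le2r$, and to $\bot$ otherwise.
- From $g_j$, an action $\mathsf{force}_{j'}$ with $j'\ne j$ leads to $\bot$. All other actions lead to $\{g_0,g_1,g_2,\top\}$.
- From $(q,e)$, a force action leads to $\{(q,e+1),\top\}$. If $e=0$, a move action leads to $\{(q,0),\top\}$ and $\mathsf{serve}$ leads to $\{(q,1),\top\}$. If $e\neq0$, move and serve actions lead to $\bot$.

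Sensor $j$ covers only $g_j$. All three sensors are queried, and P2 jams exactly one.

Disregard the first action. Let $c$ be the number of force and serve actions so far, modulo $m$. Place a *token* on each of the cells $1,\dots,2r$, move the tokens by the permutations played, and let $C$ be the set of occupied cells. A token is *served* when $\mathsf{serve}$ is played while it is in cell $1$.

*P1 has an ASW strategy.* When $c\ne0$, she plays $\mathsf{force}_j$, where $j$ is the sensor that reads true, or the jammed sensor if none does. When $c=0$, she moves the tokens into the cells $1,\dots,2r$, with the next token in a fixed cyclic order in cell $1$, and serves. This avoids $\bot$. Guards and clock states reach $\top$ almost surely. So do cells, because each token is served infinitely often.

*Constraints on an ASW controller.* Let $o_j$ be the observation that sensor $j$ is jammed and the other two read false. A *configuration* is a triple $(\mu,C,c)$, where $\mu$ is a memory state, obtained by feeding the controller a nonempty word over $\{o_0,o_1,o_2\}$. Suppose the word ends in $o_j$, and let P2 jam as it prescribes. Each cell of $C$, each state $(q,c\bmod q)$, and $g_j$ then occurs as the current state, together with these observations, with positive probability. This follows by induction on the word, since an ASW controller never risks $\bot$. Consequently:

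(i) if $c\ne0$, the next action is $\mathsf{force}_j$;

(ii) if the next action is $\mathsf{serve}$, then $c=0$ and $C=\{1,\dots,2r\}$;

(iii) along every infinite continuation of the word, every token is eventually served.

Indeed, if (iii) failed, P2 would jam according to that continuation, and the unserved token would never reach $\top$.

The memory $\mu$ of a configuration determines $C$. To see this, feed $o_0$ repeatedly until the action is $\mathsf{serve}$. The permutation played in the meantime depends only on $\mu$, and by (ii) it maps $C$ onto $\{1,\dots,2r\}$.

For $i\in C$, count the serve actions from memory $\mu$ up to and including the one that serves the token now in cell $i$. Let $d(\mu,i)$ be the maximum of this count over all continuations. It is finite by (iii) and König's lemma, and it is at least $1$. The set
$$J_\theta(\mu)=\{i\in C:d(\mu,i)\le\theta\}$$
is determined by $\mu$ and $\theta$.

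*Counting.* Let $\theta\ge1$ be the least integer for which some configuration has $|J_\theta(\mu)|>r$. The value $d$ of a token does not increase under force and move actions. We may therefore choose this configuration so that its next action is $\mathsf{serve}$. Then $c=0$ and $C=\{1,\dots,2r\}$. Pick $J\subseteq J_\theta(\mu)\setminus\{1\}$ with $|J|=r$.

Let $\rho$ be any permutation. Feed $m-1$ letters that spell $\rho$, followed by one more letter. By (i), the controller serves once and then applies $\rho$, reaching a configuration $(\mu',\rho(C),0)$. The tokens of $J$ have passed one serve action without being served, so $\rho(J)\subseteq J_{\theta-1}(\mu')$. By the minimality of $\theta$, equality holds.

Thus $\mu'$ determines the pair $(\rho(J),\rho(C))$. The number of such pairs is $(3r)!/(r!)^3$. This is the largest of at most $(N+1)^2$ trinomial coefficients that sum to $3^N$. Hence $|M|\ge3^N/(N+1)^2$. ∎

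*Proof of (b).* Let $\ell\ge3$, $N=2^\ell$ and $\Lambda=\mathrm{lcm}(1,\dots,N)$. We use the bound $\Lambda\ge2^N$, valid for $N\ge7$ [13]. The states are $\mathsf{idle}$ (initial), $\mathsf{ready}$, $\top$, $\bot$, and the *registers* $(i,x,y)$ with $0\le i<\ell$ and $x,y\in\{0,1\}$. Attacks are numbers $0\le\beta<N$. Subscripts on numbers denote binary digits. In non-absorbing states the four actions work as follows.

- $\mathsf{reset}$ draws $\xi\in\{0,\dots,N-1\}$ and $i$ uniformly, shows $\xi$ to P1, and leads to $(i,\xi_i,\xi_i)$.
- $\mathsf{tick}$ draws $j\in\{0,\dots,\ell\}$ uniformly and shows it to P1. For $j<\ell$, the register $(i,x,y)$ is unchanged if $i>j$, becomes $(i,x,0)$ if $i=j$ and $y=1$, and becomes $(i,x,1)$ if $i<j$ and $y=0$. For $j=\ell$, it becomes $(i,x,x)$ if $y=0$. All other cases lead to $\mathsf{idle}$.
- $\mathsf{test}$ leads from $(i,\beta_i,0)$ to $\mathsf{ready}$, where $\beta$ is the current attack, and from other states to $\mathsf{idle}$.
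- $\mathsf{claim}$ leads from $\mathsf{ready}$ to $\top$, and from other states to $\bot$.

There are no other readings.

Consider a counter that starts at $\xi$, decreases by one at each tick, and returns from $0$ to $\xi$. Call $j$ *correct* if it is the position of the counter's lowest one-bit, or if $j=\ell$ and the counter is $0$. As long as the draws are correct, the component $y$ of register $i$ is bit $i$ of the counter. The first incorrect draw leads to $\mathsf{idle}$ for some $i$.

The index $i$ is independent of both views. So a first claim avoids the risk of $\bot$ exactly when the following hold:

- the preceding actions end in $\mathsf{reset}\,\mathsf{tick}^h\,\mathsf{test}$, and all $h$ draws were correct;
- $\xi+1$ divides $h+1$;
- the attack at the test was $\xi$.

P1 wins almost surely by repeating $\mathsf{reset}\,\mathsf{tick}^{\Lambda-1}\,\mathsf{test}$ and claiming as soon as it is safe. P2's view during an attempt does not depend on its draws, so each attempt succeeds with probability $N^{-1}(\ell+1)^{1-\Lambda}$.

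For the lower bound, let P2 choose $\beta=0$, except at a test that follows $\mathsf{reset}\,\mathsf{tick}^h$ with $h+1<\Lambda$. There he chooses $\beta$ such that $\beta+1$ does not divide $h+1$. An ASW controller must therefore, on some history, test after $h\ge\Lambda-1$ correct ticks.

During these ticks, the pair (memory, counter) determines the next such pair. The pairs after $0,\dots,h$ ticks are distinct, since a repetition would force the last action to be a tick as well. Hence $|M|N\ge\Lambda\ge2^N$. ∎

### B. Objectives that require randomization

We now label the states by letters and ask that the sequence of labels belong to an ω-regular language $L$. P1 wins *positively* if some strategy gives $L$ positive probability against every strategy of P2. She wins *limit-surely* if, for every $\varepsilon>0$, some strategy guarantees probability at least $1-\varepsilon$. A language is a *safety* language if every word outside it has a prefix with no extension in it.

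Our negative results come from one jamming game $H$ with nine states. From its initial state $\iota$, a *mode* $1$ or $2$ is chosen uniformly. Mode 1 has the states $(1,x,y)$ and mode 2 has the states $(2,y)$. The bits $x,y$ are drawn afresh and uniformly in each round. The other two states are $\top$ and $\bot$.

Two sensors read $(y,1-y)$ in mode 1, $(y,y)$ in mode 2, and $(0,0)$ elsewhere. P2 jams exactly one of them, and the reading of the other is the *message*. A third sensor covers $\iota$ and cannot be jammed. All sensors are queried. The actions are $\mathsf{pass},\mathsf{guess}_0,\mathsf{guess}_1,\mathsf{say}_1,\mathsf{say}_2$, and within a mode they act as follows.

- $\mathsf{say}_j$ leads to $\top$ in mode $j$, and to $\bot$ in the other mode.
- $\mathsf{guess}_i$ leads from $(1,i,y)$ to $\top$, and from $(2,0)$ to $\bot$.
- In all other cases the play stays in its mode.

**Lemma 3.** For $0<\varepsilon<1/2$, some randomized strategy $\pi_\varepsilon$ ensures, against every attack, that $H$ reaches $\{\top,\bot\}$ almost surely and reaches $\bot$ with probability at most $2\varepsilon$. Against every deterministic strategy, P2 can keep the probability of reaching $\top$ at most $1/2$.

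*Proof.* On message $0$, let $\pi_\varepsilon$ play $\mathsf{say}_1$ with probability $\varepsilon^2$ and pass otherwise. On message $1$, let it play $\mathsf{say}_2$ with probability $\varepsilon$ and guess uniformly otherwise. The one-round probabilities are:

| Situation | to $\top$ | to $\bot$ |
|---|---|---|
| Mode 1, message 0 | $\varepsilon^2$ | $0$ |
| Mode 1, message 1 | $(1-\varepsilon)/2$ | $\varepsilon$ |
| Mode 2, averaged over $y$ | $\varepsilon/2$ | $\varepsilon^2/2$ |

Each row has sum at least $\varepsilon^2$, and its last entry is at most $2\varepsilon$ times that sum. Summing over the rounds proves the first statement.

Now fix a deterministic strategy. In mode 2, let P2 jam one of the two sensors uniformly at random. In state $(1,x,y)$, he computes the index $i$ that P1 would guess if she were shown the sensor that reads $1$. He takes $i=0$ if she would not guess. He shows her that sensor if $x\ne i$, and the other sensor otherwise.

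The index $i$ does not depend on $x$. So in both modes the pair (sensor shown, message) is uniform on its four values, given the earlier observations. Also, in mode 1 every guess made on message $1$ is wrong.

Call an action *decisive* if it is a say action or a guess on message $0$. In both modes, the play stays in the mode until the first decisive action, and the observations up to that action have the same law. So the probability $q$ that a first decisive action occurs and equals $\mathsf{say}_2$ is the same in both modes. P1 wins with probability $q$ in mode 2, and with probability at most $1-q$ in mode 1. ∎

For each of the three winning criteria, say that *randomization is unnecessary for $L$* if P1 wins with deterministic strategies in every labeled sensor-only game in which she wins with randomized ones.

**Theorem 3.** Let $L$ be ω-regular. Randomization is unnecessary for $L$

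(a) under almost-sure winning if and only if $L$ is recognized by a deterministic Büchi automaton;

(b) under positive winning if and only if $L$ is recognized by a deterministic co-Büchi automaton;

(c) under limit-sure winning if and only if $L$ is a safety language.

Whenever the condition fails, there is a counterexample among the jamming games of [1], even if deterministic strategies may use infinite memory.

*Proof. Sufficiency.* Take the product of the game with a deterministic automaton for $L$. The product is sensor-only, and the views are unchanged. Part (a) is then Theorem 1.

For (b), the objective is to stay in a set $F$ from some time on. Call a state *secure* if some deterministic strategy keeps every play from it inside $F$.

Suppose no reachable state is secure. By König's lemma there is a $k\ge1$ such that, from each reachable state, every deterministic strategy has a compatible history of at most $k$ rounds that visits $S\setminus F$. Against the attacker who always chooses uniformly, this history has probability at least $(p/|\mathcal B|)^k$. By averaging, the same bound on visiting $S\setminus F$ holds for every continuation of every strategy of P1. So $S\setminus F$ is visited infinitely often almost surely, and P1 does not win positively.

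Hence, if she wins positively, some secure state is reachable. She plays the actions of a history leading to it, and then starts its securing strategy. Attacks do not affect the states, so this deterministic strategy wins with positive probability against every attack.

For (c), the objective is to avoid a rejecting sink. Take strategies with guarantees $1-1/j$ for $j=1,2,\dots$. There are countably many views, so a subsequence converges pointwise to a strategy $\pi$. For a fixed strategy of P2, the probability of avoiding the sink for $k$ rounds is continuous in P1's strategy. It therefore equals one under $\pi$, for every $k$. So $\pi$ is ASW. A safety automaton is a deterministic Büchi automaton, and Theorem 1 applies.

*Necessity.* Fix a deterministic Muller automaton for $L$. A *loop* is the set of states of a reachable nonempty closed walk. Landweber's theorem [14] states that $L$ is recognized by a deterministic Büchi automaton if and only if every loop containing an accepting loop is accepting.

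If this fails, take an accepting loop inside a rejecting loop, and a state of the smaller one. Let $u$ lead to this state. Let $v$ and $w$ label closed walks from it that cover exactly the smaller and the larger loop. After taking powers, $|v|=|w|$. For all $x_1,x_2,\dots\in\{v,w\}$,
$$ux_1x_2\cdots\in L\iff x_i=w\text{ for only finitely many }i.\tag{1}$$

We attach words to a jamming game as follows. Prepend a chain of states that spells $u$, and replace each state by a chain that spells $v$ or $w$. Sensors respond, and actions matter, only at the last state of each of the latter chains. The chains have equal length, so P1 knows which rounds were added. She can ignore these rounds, and P2 can use a fixed attack in them. The strategies constructed below therefore carry over to the labeled game.

(a) Suppose $L$ is not deterministic Büchi, and take $u,v,w$ as in (1). Modify $H$ so that $\top$ and $\bot$ lead back to $\iota$, and call each pass through $H$ a *stage*. Add a flag that the sensors do not detect. It is initially $0$, is set to $1$ with probability $1/2$ at each return to $\iota$, and is never reset. Let $\bot$ and all states with flag $0$ spell $w$, and let the other states spell $v$.

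Let P1 use $\pi_\varepsilon$ with $\varepsilon=2^{-k-2}$ in stage $k\ge1$. Almost surely all stages end and the flag is set. By the Borel–Cantelli lemma, almost surely only finitely many stages end in $\bot$. So she wins almost surely.

Against a deterministic strategy, P2 applies Lemma 3 to its continuation in each stage, ignoring the flag. Each stage then ends in $\top$ with conditional probability at most $1/2$. If almost surely all stages end, then almost surely infinitely many end in $\bot$. Otherwise, for some $k$, exactly $k$ stages end with positive probability. Given this event, the flag stays $0$ with probability $2^{-k}$. In both cases $L$ fails with positive probability.

(b) Suppose $L$ is not deterministic co-Büchi. Then its complement is not deterministic Büchi, so there are $u,v,w$ such that $ux_1x_2\cdots\in L$ exactly when infinitely many $x_i$ equal $w$. Let $\top$ lead back to $\iota$ and keep $\bot$ absorbing. Let $\top$ spell $w$ and all other states spell $v$. The objective holds exactly when every stage ends in $\top$. The randomized strategy from (a) achieves this with probability at least $1-\sum_{k\ge1}2^{-k-1}=1/2$. Against a deterministic strategy, applying Lemma 3 in each stage makes the probability zero.

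(c) Suppose $L$ is not a safety language. Take a word outside $L$ all of whose prefixes have extensions in $L$. The states that its run visits infinitely often form a rejecting loop. From any state of this loop, some ultimately periodic word $\zeta$ is accepted. This gives $u$, a nonempty $v$, and $\zeta$ with $uv^\omega\notin L$ and $uv^k\zeta\in L$ for all $k$. In $H$, replace $\top$ by a lasso that spells $\zeta$, and let all other states spell $v$. The objective is now to reach $\top$. By Lemma 3, P1 wins limit-surely, while no deterministic strategy guarantees more than $1/2$. ∎

## V. Conclusion and Future Work

When the attacker reacts to the defender's action and his choice is delivered to her, every almost-sure reachability or Büchi guarantee in a finite game can be met by a deterministic finite-memory controller. Against a perfectly informed attacker, its worst-case memory is $3^{n\pm o(n)}$. Already under jamming, the conclusion fails for every ω-regular objective outside the deterministic Büchi class. It also fails for reachability if probability one is relaxed to probability arbitrarily close to one.

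Three questions remain open here: 1) whether the synthesis time $4^n\,\mathrm{poly}(|G|)$ can be reduced to match the size of the controller; 2) whether the doubly exponential bound of Theorem 2(b) also holds in sensor-only games; and 3) which sensor placements admit controllers with polynomially many memory states.

## References

[1] S. Udupa, A. N. Kulkarni, S. Han, N. O. Leslie, C. A. Kamhoua, and J. Fu, "Synthesizing attack-aware control and active sensing strategies under reactive sensor attacks," arXiv:2204.01584, 2022.

[2] K. Chatterjee, L. Doyen, T. A. Henzinger, and J.-F. Raskin, "Algorithms for omega-regular games with imperfect information," *Logical Methods in Computer Science*, vol. 3, 2007.

[3] N. Bertrand, B. Genest, and H. Gimbert, "Qualitative determinacy and decidability of stochastic games with signals," *Journal of the ACM*, vol. 64, 2017.

[4] K. Chatterjee and L. Doyen, "Partial-observation stochastic games: How to win when belief fails," *ACM Transactions on Computational Logic*, vol. 15, 2014.

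[5] A. Carayol, C. Löding, and O. Serre, "Pure strategies in imperfect information stochastic games," *Fundamenta Informaticae*, vol. 160, 2018.

[6] K. Chatterjee, L. Doyen, H. Gimbert, and T. A. Henzinger, "Randomness for free," in *MFCS*, 2010.

[7] H. Zhang, H. Chen, C. Xiao, B. Li, M. Liu, D. Boning, and C.-J. Hsieh, "Robust deep reinforcement learning against adversarial perturbations on state observations," in *NeurIPS*, 2020.

[8] S. Miyano and T. Hayashi, "Alternating finite automata on ω-words," *Theoretical Computer Science*, vol. 32, 1984.

[9] U. Boker, O. Kupferman, and A. Rosenberg, "Alternation removal in Büchi automata," in *ICALP*, 2010.

[10] K. Chatterjee, L. Doyen, and T. A. Henzinger, "Qualitative analysis of partially-observable Markov decision processes," in *MFCS*, 2010.

[11] C. Baier, M. Größer, and N. Bertrand, "Probabilistic ω-automata," *Journal of the ACM*, vol. 59, 2012.

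[12] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," in *ICALP*, 2010.

[13] M. Nair, "On Chebyshev-type inequalities for primes," *American Mathematical Monthly*, vol. 89, 1982.

[14] L. H. Landweber, "Decision problems for ω-automata," *Mathematical Systems Theory*, vol. 3, 1969.
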